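# The Optimal Rate of Exact Block Decoding for Distortion-Free Watermarks under Random Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark built from an error correcting code should return its message even after the text is corrupted. Chao, Sun, Dobriban and Hassani (2024) gave an exact decoding guarantee in terms of the average entropy $h$ of a binary language model. It permits a positive rate only when $h>\sqrt3/2$, even for uncorrupted text. We determine the optimal rate as a function of the entropy, for every vocabulary and every memoryless substitution channel. The model is arbitrary and unknown to the decoder, and its output distribution is preserved exactly. The optimal rate is determined by a game played on one token. Every smaller rate is attained in linear time with exponentially small error, and a strong converse rules out every larger rate. We solve the game explicitly for bit flips and for token masking, and we extend the characterization to random insertions and deletions.

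## 1 Introduction

Machine-generated text is increasingly hard to tell from human writing, and watermarks offer a way to trace it (Aaronson, 2023; Kirchenbauer et al., 2023). The provider correlates its sampling with a secret key, and a holder of the key later reads out a message. How much can be read depends on how random the model was and on how badly the text was corrupted.

Our decoder sees the key and the received text, but neither the model nor the prompt. We ask for three properties. The watermark must be *distortion-free* over the whole response. It must work for *every* autoregressive model that produces enough entropy. It must also carry *as many bits as possible* through random edits, such as the token swaps and deletions used in robustness benchmarks.

Earlier guarantees meet some of these goals. Chao et al. (2024) allow arbitrary binary models, but their decoding theorem needs high entropy and loses much of it. Gilani et al. (2026) and Guo et al. (2026) prove capacity formulas for i.i.d. next-token distributions and uncorrupted text. Li et al. (2026) treat general sources and known edit channels, with a decoder that holds the model. Christ and Gunn (2024) and Mazor et al. (2026) obtain robust, cryptographically undetectable watermarks, without determining the best rate at a given entropy. To our knowledge, this rate was not previously known even for independent bit flips. Appendix A discusses further work and credits the techniques we use.

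**Contributions.** We replace the exact block decoding theorem of Chao et al. by one with the optimal rate.

1. **The optimal rate.** For every memoryless channel $W$, we give a single-letter formula $C_W(h)$ for the best rate at entropy $h$, with an exponential strong converse.
2. **Linear-time coding.** Every rate below $C_W(h)$ is attained with $O(n)$ model calls and $O(n)$ decoding time on $n$ tokens. No independence, stationarity or concentration is assumed of the model.
3. **Explicit solutions.** For bit flips with probability $\delta$, the rate is given by a one-dimensional integral. It equals $h-H(\delta)$ above an explicit threshold, is strictly larger below it, and is positive for all $h>0$. We also solve token masking on every vocabulary.

**Notation.** We write $\log$ for $\log_2$, $\Delta(\mathcal A)$ for the distributions on $\mathcal A$, $H$ for entropy and $\mathrm{KL}$ for relative entropy. For a number $\delta$, $H(\delta)$ is the binary entropy. The vocabulary $\mathcal V$ has size $v\ge2$, and $\Gamma$ is the gamma function. For $z\in[0,\infty)^{\mathcal V}$ and $\lambda>0$, let $\|z\|_{1/\lambda}=(\sum_x z_x^{1/\lambda})^\lambda$.

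## 2 Background

### 2.1 Watermarks and Channels

A language model with a fixed prompt is a distribution $p$ on $\mathcal V^n$. For a response $X$, let $Q_i=p(\cdot\mid X_{1:i-1})$. The *average entropy* of the response is the random variable

$$\bar H=\frac1n\sum_{i=1}^n H(Q_i).$$

A *channel* $W$ has a finite output alphabet $\mathcal Y$. It replaces each token $X_i$ independently by $Y_i\sim W(\cdot\mid X_i)$.

**Definition 2.1.** A *watermark* of rate $k/n$ consists of a random key, an encoder and a decoder. The key is drawn independently of the model $p$ and the message $m\in\{0,1\}^k$. The encoder uses $p$, $m$, the key and private coins to produce $X\in\mathcal V^n$. The decoder uses only the key and $Y$, and returns a message $\hat m$ or "not watermarked". The watermark is *distortion-free* if $X\sim p$ for every $p$ and $m$.

### 2.2 Error Correcting Codes

Chao et al. (2024) take $\mathcal V=\{0,1\}$ and correlate each generated bit with one bit of a codeword. Let $h=\mathbb E\bar H$. Their Theorem 4.4 assumes, for a constant $\kappa>1$, that

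$$\sum_i|Q_i(1)-1/2|\le\kappa n\sqrt{1-h^2}/2$$

with probability at least $1-\varepsilon_n$. It then bounds the decoding error of a code that corrects $t$ errors, where $t+1\ge\kappa n\sqrt{1-h^2}/2$. By the Plotkin bound, such a code has rate at most

$$\max\{0,\;1-2\kappa\sqrt{1-h^2}\}+o(1).\tag{1}$$

We need a classical code only to remove a few residual errors. For every $\eta>0$ there are $\beta>0$ and binary codes of rate at least $1-\eta$ that correct a fraction $\beta$ of errors, with linear-time encoding and decoding (Guruswami and Indyk, 2005).

### 2.3 A One-Token Game

For a vector $f\in[0,\infty)^{\mathcal Y}$, define

$$w_f(x)=\prod_y f(y)^{W(y\mid x)},$$

with $0^0=1$. Thus $\log w_f(x)$ is the mean of $\log f(Y)$ when $x$ is sent. A *score law* is the law of a random vector $F\in[0,\infty)^{\mathcal Y}$ with $\mathbb EF(y)\le1$ for every $y$.

**Definition 2.2.** For $\lambda>0$ and $0\le h\le\log v$, let

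$$G_W(\lambda)=\sup_F\ \min_{q\in\Delta(\mathcal V)}\ \mathbb E\max_x q(x)^\lambda w_F(x),\qquad C_W(h)=\sup_{\lambda>0}\{\lambda h+\log G_W(\lambda)\},$$

where the first supremum is over score laws.

In this game the designer chooses a score law and the model chooses a next-token distribution. The parameter $\lambda$ converts entropy into message bits.

## 3 Tilted Score Watermark

### 3.1 Simple Watermark

We first mark one *chunk* of $\ell$ tokens, without a message. Fix $\lambda>0$ and $0<g<G_W(\lambda)$. Lemma 4.2 below supplies a finitely supported score law $\rho$ on positive vectors. For each $q\in\Delta(\mathcal V)$ it also supplies a joint law $P_q(f,x)$ on $\operatorname{supp}\rho\times\mathcal V$ such that

$$X\sim q,\qquad \mathbb E_{P_q}\Big[\log w_F(X)-\log\frac{P_q(F)}{\rho(F)}\Big]\ge\lambda H(q)+\log g.\tag{2}$$

Choose an integer $B\ge1$ with $\rho(f)\ge2^{-B}$ and $\max_yf(y)\le2^B$ on the support of $\rho$. Let $K=2^{B\ell}$. A *chunk key* is an array $\xi=(F_{t,i})_{t\le K,\,i\le\ell}$ of independent draws from $\rho$.

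**Runs.** A *run* is a sequence $(f_i,x_i)_{i\le\ell}$. Along a run, $q_i$ denotes the next-token distribution after the preceding text and $x_{1:i-1}$.

- A *target run* draws $(f_i,x_i)\sim P_{q_i}$ at each step.
- A *trial run* is given $f_1,\dots,f_\ell$ and draws $x_i\sim P_{q_i}(\cdot\mid f_i)$. If $P_{q_i}(f_i)=0$, it draws $x_i\sim q_i$.

The *weight* of a run is $L=\prod_iP_{q_i}(f_i)/\rho(f_i)$. Its *level* is $\lceil\log\max(L,1)\rceil\in\{0,\dots,B\ell\}$.

**Algorithm 1 (Chunk generation).**

1. Make a target run with private coins, and let $d$ be its level.
2. For $t=1,\dots,K$, make a trial run with $F_{t,1},\dots,F_{t,\ell}$. If it has level $d$ and weight $L$, accept it with probability $L/2^d$. Reject runs of other levels.
3. Output the tokens of the first accepted run. If there is none, output those of the run from step 1.

**Scoring.** A received chunk $y\in\mathcal Y^\ell$ gets the score

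$$S(\xi,y)=\log\big(1+e(\xi,y)\big),\qquad e(\xi,y)=\frac1{1+\ln K}\sum_{t=1}^K\frac1t\prod_{i=1}^\ell F_{t,i}(y_i).$$

The factor $1/t$ charges the encoder only for the trials it needed. This lets one decoder serve all models.

### 3.2 Full Watermark

Let $R$ be the desired rate. The constants $\eta$, $T$ and $\ell$ are chosen in Appendix B.4. Set

$$R'=\frac{R+\eta}{1-\eta},\qquad N=\frac n\ell,\qquad J=\frac NT,\qquad b=\lceil T\ell R'\rceil.$$

We assume that $T\ell$ divides $n$. Otherwise fewer than $T\ell$ final tokens are left unmarked, which does not affect the asymptotic rate.

The key has three independent parts:

- a uniform *tag* of $\lfloor\eta n\rfloor$ bits;
- independent uniform *labels* $\sigma_1,\dots,\sigma_N\in\{1,\dots,J\}$;
- independent chunk keys $\xi_{j,u}$ for $j\le N$ and $u\in\{0,1\}^b$.

**Algorithm 2 (Watermarking).**

1. Append the tag to $m$. Encode the result with the code of Section 2.2 into $J$ symbols $c_1,\dots,c_J$ of $b$ bits each.
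2. For $j=1,\dots,N$, generate chunk $j$ by Algorithm 1 with the chunk key $\xi_{j,c_{\sigma_j}}$.

**Algorithm 3 (Detection).**

1. Split the received text into chunks $Y^{(1)},\dots,Y^{(N)}$.
2. For each $i\le J$, let $\hat c_i$ be a value of $u$ that maximizes $\sum_{j:\sigma_j=i}S(\xi_{j,u},Y^{(j)})$.
3. Decode $\hat c_1,\dots,\hat c_J$. Return the message if the tag matches, and "not watermarked" otherwise.

## 4 Theoretical Results

We now show that this construction has the best possible rate, and we compute that rate for the standard channels. All proofs are in Appendix B. Three lemmas come first.

**Lemma 4.1.** The function $C_W$ is convex and nondecreasing, and $0\le C_W(h)\le h$. For the noiseless channel, $C_W(h)=h$.

**Lemma 4.2.** Let $\lambda>0$ and $0<g<G_W(\lambda)$. There is a finitely supported score law $\rho$ on positive vectors such that every $q$ has a joint law $P_q$ satisfying (2). The conditional laws $P_q(f\mid x)$ can be read from a finite table indexed by a rounding of $q$.

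**Lemma 4.3.** Fix the preceding text, and let $\xi$ be a fresh chunk key.

(a) The output of Algorithm 1 has the model's conditional law.

(b) For each fixed $y$, we have $0\le S(\xi,y)\le2B\ell$ and $\mathbb E\,2^{S(\xi,y)}\le2$.

(c) If $Y$ is the generated chunk after the channel, then

$$\mathbb E\Big[S(\xi,Y)-\lambda\sum_{i=1}^\ell H(q_i)\Big]\ge\ell\log g-2\log(2B\ell+2).$$

In the theorems, $0<h<\log v$ and $n$ is sufficiently large. The constant $c>0$ and all implied constants depend only on $W$, $h$ and $R$. Running times count model calls, random draws and arithmetic operations.

**Theorem 4.4 (Exact block decoding at the optimal rate).** Let $0<R<C_W(h)$ and $k=\lfloor Rn\rfloor$. With suitable constants, the tilted score watermark is distortion-free, and for every model and message,

$$\mathbb P[\bar H\ge h\text{ and }\hat m\ne m]\le e^{-cn}.$$

Any text chosen independently of the key is declared watermarked with probability at most $e^{-cn}$. Key generation, encoding and decoding take time $O(n)$.

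The bound concerns the entropy of the response actually produced, so it needs no concentration hypothesis.

The theorem also improves on (1) under the hypothesis of Chao et al. as they state it. Since $H(q)\ge1-2|q(1)-1/2|$, that hypothesis gives $\bar H\ge1-\kappa\sqrt{1-h^2}$ with probability at least $1-\varepsilon_n$. Without noise, we thus obtain error at most $\varepsilon_n+e^{-cn}$ at every rate below $1-\kappa\sqrt{1-h^2}$. If $\bar H$ concentrates at $h$, we obtain every rate below $h$.

**Theorem 4.5 (Strong converse).** Let $R>C_W(h)$. For every distortion-free watermark with $k\ge Rn$, there are a message and a model with independent tokens such that $\bar H\ge h$ and

$$\mathbb P[\hat m=m]\le e^{-cn}.$$

The converse allows unlimited computation and key length. Together, the two theorems show that arbitrary dependence between tokens costs nothing in the worst case.

We next solve the game for a binary vocabulary, the setting of the theory in Chao et al.

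**Theorem 4.6 (Bit flips).** Let $W$ flip each bit with probability $\delta\in(0,1/2)$. Put $\theta=1-2\delta$ and $\tau=\operatorname{artanh}\theta$, and define

$$A(\lambda)=\frac{1-\theta^2}{2\theta}\int_{-\tau}^{\tau}\Big(2\cosh\frac{\theta t}{\lambda}\Big)^{\lambda}\cosh t\,dt,\qquad A(0)=1.$$

Then

$$C_W(h)=\max_{0\le\lambda\le1}\{\lambda h-\log A(\lambda)\}.$$

The threshold $h^*=(\log A)'(1)$ lies in $(0,1)$. We have $C_W(h)=h-H(\delta)$ for $h\ge h^*$, and $C_W(h)>\max\{0,h-H(\delta)\}$ for $0<h<h^*$. Moreover,

$$C_W(h)\sim\frac{6\ln2}{\pi^2}\cdot\frac{\theta^2}{1-\theta^2}\,h^2\qquad\text{as }h\to0.$$

At high entropy, the watermark pays $H(\delta)$ per bit, the cost of describing the flipped positions. Below $h^*$ it pays strictly less. At low entropy, any fixed noise level changes the rate from linear to quadratic in $h$.

For $\delta=0.1$, numerical evaluation gives $h^*\approx0.815$, $C_W(0.9)\approx0.43$ and $C_W(0.5)\approx0.13$. In comparison, even with no flips, (1) is below $0.13$ at $h=0.9$ and is zero at $h=0.5$.

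Now take any vocabulary and $\delta\in(0,1)$. The *masking* channel replaces each token by a blank with probability $\delta$. The *swap* channel replaces it by a uniformly random token with probability $\delta$.

**Theorem 4.7 (Masking and swaps).** Let $(E_x)_{x\in\mathcal V}$ be independent standard exponential variables. Then

$$C_{\rm mask}(h)=\sup_{0<\lambda<1}\Big\{\lambda h+\log\Gamma(1-\lambda)-\log\mathbb E\Big[\Big(\frac1v\sum_xE_x^{-\lambda/(1-\delta)}\Big)^{1-\delta}\Big]\Big\},$$

and $C_{\rm mask}(h)-H(\delta)\le C_{\rm swap}(h)\le C_{\rm mask}(h)$.

For $\lambda<1-\delta$, Jensen's inequality bounds the expectation by $\Gamma(1-\lambda/(1-\delta))^{1-\delta}$. This gives a guarantee that does not depend on the vocabulary size.

Finally, an *edit channel* replaces each token independently by a random string of length at most two, and concatenates the strings. This covers random deletions, insertions and swaps. Let $W_s$ be the induced channel from $\mathcal V^s$ to strings of length at most $2s$.

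**Theorem 4.8 (Insertions and deletions).** For an edit channel, let $C^*(h)=\inf_sC_{W_s}(sh)/s$.

(a) Every rate $0<R<C^*(h)$ is attained by a polynomial-time distortion-free watermark with $\mathbb P[\bar H\ge h,\ \hat m\ne m]\le e^{-cn/\log n}$ for all models and messages.

(b) At any rate $R>C^*(h)$, every distortion-free watermark has a model and a message for which this probability is at least $1-e^{-cn}$.

(c) The $s$-th term of the infimum exceeds $C^*(h)$ by at most $\log(2s+1)/s$.

## 5 Discussion

We have determined how many bits a distortion-free watermark can carry through memoryless noise when only the entropy of the text is known. The results are asymptotic, and we report no experiments. The constants are very large near the optimal rate: our encoder makes up to $K+1$ model calls per token, whereas that of Chao et al. makes one. The channel must be known, and attacks such as paraphrasing are not covered. For swaps with $v\ge3$, Definition 2.2 gives the exact rate, but our explicit formula locates it only to within $H(\delta)$.

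## A Further Related Work

**Capacity of watermarks.** Entropy is already known to be the noiseless limit when the decoder is matched to the source (He et al., 2025; Li et al., 2026). Our contribution concerns noise. Gilani et al. (2026) view next-token distributions as channel states revealed causally to the encoder. Guo et al. (2026), the closest work on language models, reveal the states in advance and obtain a Gel'fand–Pinsker formula with vanishing distortion. Their decoder knows the law of the states and receives clean text.

**Coding with states.** Gel'fand and Pinsker (1980) treat i.i.d. states known to the sender, and Tyagi and Narayan (2009) prove the strong converse. Ahlswede (1986) gives a minimax formula for arbitrary state sequences that are fixed in advance. Barron et al. (2003) solve binary embedding under a Hamming distortion budget, where the rate also equals a difference of entropies only above a threshold. Wang and Moulin (2008) preserve the law of a known i.i.d. source against an active attacker. Our problem belongs to this family, but its states depend on the encoder's own outputs and are constrained only through their entropy. We show that this dependence is harmless, reduce the minimax problem to Definition 2.2, and solve it for two basic channels.

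**Techniques.** Selecting from shared samples at a cost close to a relative entropy is due to Harsha et al. (2010). Li and El Gamal (2018) apply this principle to coding with states. Algorithm 1 is a version with bounded running time. Giboulot and Furon (2024) select among candidate chunks for watermarking. Our outer layer is concatenation (Forney, 1966) with a random assignment of positions to symbols, as in Qu et al. (2025).

Tsur et al. (2025) design zero-bit watermarks through a different one-token minimax problem. The exponential variables in our explicit solutions are those of Aaronson's sampler, and the mixtures of maxima are spectral representations as in de Haan (1984). The converse combines blowing-up (Ahlswede et al., 1976) with a tensorized functional inequality, following the approach of Liu et al. (2020).

### A.1 Discussion of distortion-freeness

Our guarantee covers the joint law of one whole response, averaged over the key, as in Kuditipudi et al. (2023). This is stronger than preserving each next-token distribution separately. It requires a fresh key for each response, and we do not claim undetectability when a key is reused.

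## B Proofs

We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal L$ be a convex set. If a real function on $\mathcal K\times\mathcal L$ is concave and continuous in its first argument and convex in its second, then $\max_{\mathcal K}\inf_{\mathcal L}=\inf_{\mathcal L}\max_{\mathcal K}$.

For $z\ne0$, the Gibbs variational principle gives

$$\log\|z\|_{1/\lambda}=\max_q\Big\{\sum_xq(x)\log z_x+\lambda H(q)\Big\}.\tag{3}$$

The maximizer is $q_z(x)=(z_x/\|z\|_{1/\lambda})^{1/\lambda}$. In particular, the left side is convex in $\lambda$, with derivative $H(q_z)$.

By homogeneity, a score law has payoff at least $g$ against every $q$ if and only if

$$\mathbb E\max_xz_xw_F(x)\ge g\|z\|_{1/\lambda}\quad\text{for all }z\ge0.\tag{4}$$

### B.1 Proof of Lemma 4.1

The function $C_W$ is a supremum of increasing affine functions. Taking $F\equiv1$ gives $G_W(\lambda)\ge v^{-\lambda}$, and letting $\lambda\to0$ gives $C_W\ge0$.

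The AM–GM inequality gives $\mathbb Ew_F(x)\le1$ for every score law. Testing against a point mass and against the uniform distribution yields $G_W(\lambda)\le\min(1,v^{1-\lambda})$. Using the first bound for $\lambda\le1$ and the second for $\lambda\ge1$ gives $C_W(h)\le h$.

For the noiseless channel, let $F$ be $v$ times the indicator of a uniform token. At $\lambda=1$ its payoff is $1$ against every $q$, so $C_W(h)\ge h$. ∎

### B.2 Proof of Lemma 4.2

Fix $g<g'<G_W(\lambda)$ and a score law whose minimum payoff exceeds $g'$. Approximate $F$ from below by finitely valued vectors $F'$. The payoff drops by at most $\sum_x\mathbb E[w_F(x)-w_{F'}(x)]$, which tends to zero and does not depend on $q$. Replacing $F'$ by $(1-\epsilon)F'+\epsilon$ makes it positive and multiplies the payoff by at least $1-\epsilon$. We obtain a finitely supported positive score law $\rho$ satisfying (4) with $g'$.

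For a law $P$ on $\operatorname{supp}\rho\times\mathcal V$, let

$$\Phi(P)=\mathbb E_P\log w_F(X)-\mathrm{KL}(P_F\|\rho).$$

This function is concave and continuous. The minimax theorem and the Gibbs principle give

$$\begin{aligned}
\max_{P:P_X=q}\Phi(P)&=\inf_{u\in\mathbb R^{\mathcal V}}\max_P\{\Phi(P)+\mathbb E_Pu_X-\langle q,u\rangle\}\\
&=\inf_u\Big\{\log\mathbb E_\rho\max_x2^{u_x}w_F(x)-\langle q,u\rangle\Big\}.
\end{aligned}$$

By (4) and then (3), this is at least $\log g'+\lambda H(q)$.

Finally, $\Phi(P)-\lambda H(q)$ is uniformly continuous in the pair consisting of $q$ and the conditional law $P(f\mid x)$. We may therefore combine $q$ with the conditional law computed at the nearest point of a sufficiently fine grid. This keeps $X\sim q$ exactly and loses at most $\log(g'/g)$. ∎

### B.3 Proof of Lemma 4.3

(a) When the $f_i$ are i.i.d. from $\rho$, the target law has density $L$ with respect to the trial law. Let $\gamma_d$ be the target probability of level $d$, and condition on $d$.

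A trial produces and accepts a given run of level $d$ with probability $2^{-d}$ times its target probability. Each trial is thus accepted with probability $2^{-d}\gamma_d$, and an accepted run has the target law conditioned on level $d$. Given $d$, the private run has this same law and is independent of the trials. The output run therefore has the target law. Under that law, $x_i\sim q_i$ given all earlier steps.

(b) The coefficients $1/(t(1+\ln K))$ sum to at most one. Each product in $e(\xi,y)$ is at most $2^{B\ell}$ and has mean at most one. Both claims follow.

(c) For the analysis, continue the trials indefinitely with fresh draws from $\rho$, and let $I$ be the first accepted index. Let $(f_i,x_i)$ be the run output by the actual algorithm. Then

$$S(\xi,Y)\ge\sum_i\log f_i(Y_i)-\log I-\log(1+\ln K).\tag{5}$$

If $I\le K$, this follows by keeping term $I$ of $e(\xi,Y)$. If $I>K$, the right side is negative.

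Given $d$, the index $I$ is geometric with mean $2^d/\gamma_d$. Jensen's inequality gives

$$\mathbb E\log I\le\mathbb Ed+\sum_d\gamma_d\log\frac1{\gamma_d}\le\mathbb Ed+\log(B\ell+1).$$

Under the target law, $\mathbb E[1/L]\le1$. Hence

$$\mathbb Ed\le1+\mathbb E\log L+\mathbb E\log(1+1/L)\le2+\mathbb E\log L.$$

Now take expectations in (5). Use $1+\ln K\le B\ell+1$, and note that $\log f_i(Y_i)$ has conditional mean $\log w_{f_i}(x_i)$. With the right side evaluated under the target law,

$$\mathbb ES(\xi,Y)\ge\sum_i\mathbb E\Big[\log w_{f_i}(x_i)-\log\frac{P_{q_i}(f_i)}{\rho(f_i)}\Big]-2\log(2B\ell+2).$$

Applying (2) at each step, conditionally on the earlier steps, proves (c). ∎

### B.4 Proof of Theorem 4.4

**Constants.** Choose $\lambda$ and $g<G_W(\lambda)$ with $R<\lambda h+\log g$. Choose $\eta\in(0,1)$ with $R'+5\eta\le\lambda h+\log g$. Let $\beta$ be the fraction of errors corrected by the outer code, and set $T=\lceil16B^2/(\beta\eta^2)\rceil$. Take any $\ell$ large enough that

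$$2\log(2B\ell+2)\le\eta\ell,\qquad e^T2^{-\eta T\ell}\le\beta/4.$$

**Distortion, false positives and time.** Fix the message and the tag, and put $\xi'_{j,u}=\xi_{j,u\oplus c_{\sigma_j}}$. These chunk keys are i.i.d. and independent of the labels. The encoder uses only the keys $\xi'_{j,0}$, so Lemma 4.3(a) gives $X\sim p$.

If a text is independent of the key, the string produced by the outer decoder is independent of the tag. The tag then matches with probability at most $2^{-\lfloor\eta n\rfloor}$. Since $\ell$, $K$ and $b$ are constants, all algorithms take linear time.

**The total score.** Let $S_j=S(\xi'_{j,0},Y^{(j)})$. The variables

$$S_j-\lambda\sum_{i\in\text{chunk }j}H(Q_i)$$

have absolute value at most $(2B+\lambda\log v)\ell$. By Lemma 4.3(c), each has conditional mean at least $\ell(\log g-\eta)$ given the keys, coins and channel outputs of the earlier chunks. By the Azuma–Hoeffding inequality,

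$$\sum_jS_j\ge n(\lambda\bar H+\log g-2\eta)$$

except with probability $e^{-c_1N}$, where $c_1>0$ does not depend on $\ell$. When also $\bar H\ge h$, this gives

$$\sum_jS_j\ge n(R'+3\eta).\tag{6}$$

**Decoding one symbol.** Condition on the keys $\xi'_{j,0}$, the private coins and $Y$, and assume (6). The tuples $(\sigma_j,(\xi'_{j,u})_{u\ne0})$ are still independent and have their original laws. Fix $i\le J$ and define

$$U_u=\sum_{j:\sigma_j=i}S(\xi'_{j,u},Y^{(j)}).$$

Call $i$ *bad* if $U_u\ge U_0$ for some $u\ne0$. If $i$ is not bad, then $\hat c_i=c_i$.

By (6), the mean of $U_0$ is at least $T\ell(R'+3\eta)\ge b+2\eta T\ell$. Its variance is at most $4TB^2\ell^2$. Chebyshev's inequality gives

$$\mathbb P[U_0\le b+\eta T\ell]\le\frac{4B^2}{\eta^2T}\le\frac\beta4.$$

For $u\ne0$, Lemma 4.3(b) gives $\mathbb E\,2^{U_u}\le(1+1/J)^N\le e^T$. By Markov's inequality and a union bound,

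$$\mathbb P\Big[\max_{u\ne0}U_u\ge b+\eta T\ell\Big]\le e^T2^{-\eta T\ell}\le\frac\beta4.$$

**Decoding the block.** The expected number of bad symbols is at most $\beta J/2$. Changing one tuple changes this number by at most two. By McDiarmid's inequality, it exceeds $\beta J$ with probability at most $\exp(-\beta^2N/(8T^2))$. Otherwise the outer decoder recovers the message and the tag. Since $N=n/\ell$, the theorem follows. ∎

### B.5 Proof of Theorem 4.5

Call a measure $\nu$ on $[0,\infty)^{\mathcal V}\setminus\{0\}$ a *certificate* if there is $r\in\Delta(\mathcal Y)$ such that

$$\int\max_xz_xw_f(x)\,\nu(dz)\le\langle r,f\rangle\quad\text{for all }f\ge0.\tag{7}$$

Define $A_\nu(\lambda)=\int\|z\|_{1/\lambda}\,\nu(dz)$.

Taking $f\equiv1$ shows that $\int\|z\|_\infty\,d\nu\le1$. Replacing $z$ by $z/\|z\|_\infty$ and reweighting by $\|z\|_\infty$ changes neither (7) nor $A_\nu$. After this normalization, the certificates form a convex, weakly compact set of subprobability measures on the compact set $\{z\ge0:\|z\|_\infty=1\}$.

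**Lemma B.1.** For every $\lambda>0$, $\max_\nu A_\nu(\lambda)=1/G_W(\lambda)$.

*Proof.* Integrating (4) against $\nu$ and using (7) gives $gA_\nu(\lambda)\le1$ for every $g<G_W(\lambda)$. This proves one inequality.

For the other, write $G=G_W(\lambda)$. For a probability measure $\mu$ on $\Delta(\mathcal V)$, let

$$\phi_\mu(f)=\mathbb E_{Q\sim\mu}\max_xQ(x)^\lambda w_f(x).$$

By the minimax theorem, some $\mu$ satisfies $\mathbb E\phi_\mu(F)\le G$ for every score law. For $u\ge0$, define

$$\hat\phi(u)=\sup\{\mathbb E\phi_\mu(F):F\ge0,\ \mathbb EF\le u\}.$$

This function is concave and positively homogeneous. It satisfies $0\le\phi_\mu(u)\le\hat\phi(u)\le\sum_yu(y)$ and $\hat\phi(\mathbf1)\le G$.

Let $r'$ be a supergradient of $\hat\phi$ at $\mathbf1$. Testing it at $0$ and $2\cdot\mathbf1$ gives $\langle r',\mathbf1\rangle=\hat\phi(\mathbf1)$. Hence $\hat\phi(u)\le\langle r',u\rangle$ for all $u\ge0$, and in particular $r'\ge0$. Choose a probability vector $r\ge r'/G$. Then the law of $(Q(x)^\lambda/G)_x$ satisfies (7), and it has $A_\nu(\lambda)=1/G$. ∎

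**Step 1: choosing the model.** By convexity, $C_W$ is continuous on $(0,\log v)$. Choose $h'\in(h,\log v)$ with $C_W(h')<R$.

The function $2^{-\lambda h'}A_\nu(\lambda)$ is linear and continuous in the normalized certificate $\nu$. By (3), it is convex in $\lambda$. Lemma B.1 and the minimax theorem therefore give a single certificate with

$$\lambda h'-\log A_\nu(\lambda)\le C_W(h')\quad\text{for all }\lambda>0.$$

The point mass at $\mathbf1/|\mathcal Y|$ is also a certificate, because $w_f(x)\le\sum_yf(y)$. Mix it into $\nu$ with a small positive weight, and put $a=\log A_\nu$ for the mixture. For some $R_1<R$ and all $\lambda>0$,

$$\lambda h'-a(\lambda)\le R_1,\qquad a(\lambda)\ge\lambda\log v-O(1).$$

Let $\mu_\lambda$ be the law of $q_z$ when $z$ has law $\|z\|_{1/\lambda}\nu(dz)/A_\nu(\lambda)$. By (3) and dominated convergence, $a$ is continuously differentiable, with

$$a'(\lambda)=\mathbb E_{Q\sim\mu_\lambda}H(Q)\le\log v.\tag{8}$$

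The lower bound on $a$ forces $a'>h'$ somewhere. If $a'(\lambda)=h'$ for some $\lambda$, fix that value. Otherwise $a'>h'$ everywhere, and we fix any $0<\lambda<(R-R_1)/\log v$. In both cases $h_1=a'(\lambda)$ satisfies

$$h_1>h,\qquad\lambda h_1-a(\lambda)<R.\tag{9}$$

Draw $Q_1,\dots,Q_n$ independently from $\mu_\lambda$, and use the model $p=Q_1\times\dots\times Q_n$.

**Step 2: tensorization.** For $f:\mathcal Y^n\to[0,\infty)$, define $w_f$ using the product channel. We claim that

$$\mathbb E_p\max_xp(x)^\lambda w_f(x)\le2^{-na(\lambda)}\langle r^{\otimes n},f\rangle,\tag{10}$$

where the expectation is over the random model.

For $n=1$ this is (7). For $n>1$, condition on $p'=Q_2\times\dots\times Q_n$ and set

$$\tilde f(y_1)=\max_{x'}p'(x')^\lambda w_{f(y_1,\cdot)}(x').$$

Then

$$p'(x')^\lambda w_f(x_1,x')=\prod_{y_1}\big[p'(x')^\lambda w_{f(y_1,\cdot)}(x')\big]^{W(y_1\mid x_1)}\le w_{\tilde f}(x_1).$$

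By the case $n=1$, averaging over $Q_1$ gives at most $2^{-a(\lambda)}\langle r,\tilde f\rangle$. Applying the induction hypothesis to each $\mathbb E_{p'}\tilde f(y_1)$ proves (10).

**Step 3: decoding sets.** Let $m$ be uniform, and absorb any coins of the decoder into the key. Fix $\eta>0$, and choose $M>0$ with $1+|\mathcal Y|2^{-M}\le2^\eta$.

For a given key, let $D_m\subseteq\mathcal Y^n$ be the set of texts decoded as $m$. Put $f_m(y)=2^{-M d_H(y,D_m)}$, where $d_H$ is Hamming distance and $f_m=0$ if $D_m$ is empty. The sets $D_m$ are disjoint, so

$$\sum_m\langle r^{\otimes n},f_m\rangle\le\sum_{y'\in\mathcal Y^n}\prod_i\big(r(y'_i)+2^{-M}\big)\le2^{\eta n}.$$

The key is independent of $(p,m)$. Thus (10) gives

$$\mathbb E\max_xp(x)^\lambda w_{f_m}(x)\le2^{-k-na(\lambda)+\eta n}.\tag{11}$$

Call $x$ *reliable* if $W^n(D_m\mid x)\ge\exp(-2n\eta^2/M^2)$. McDiarmid's inequality gives

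$$W^n(D_m\mid x)\le\exp\big(-2\,\mathbb E[d_H(Y,D_m)\mid x]^2/n\big).$$

A reliable $x$ therefore has mean distance at most $\eta n/M$, and so $w_{f_m}(x)\ge2^{-\eta n}$. By (11) and Markov's inequality,

$$\mathbb P\big[X\text{ is reliable and }p(X)\ge2^{-n(h_1+\eta)}\big]\le2^{-k+n(\lambda h_1-a(\lambda)+(\lambda+2)\eta)}.$$

By (9), this is exponentially small when $\eta$ is small enough.

**Step 4: conclusion.** Distortion-freeness implies that the pairs $(Q_i,X_i)$ are i.i.d., with $X_i\sim Q_i$. The variable $-\log Q_i(X_i)$ has mean $h_1$. It has a finite exponential moment, since $\mathbb E[1/Q_i(X_i)]\le v$. By the Chernoff bound, the event $p(X)<2^{-n(h_1+\eta)}$ has exponentially small probability.

If $X$ is not reliable, decoding succeeds with exponentially small probability by definition. Altogether, $\mathbb P[\hat m=m]\le e^{-c_2n}$ for some $c_2>0$.

Since $h_1>h$, the event $\frac1n\sum_iH(Q_i)\ge h$ has probability at least $1/2$ for large $n$. This event depends only on the model. Some model in it and some message therefore have success probability at most $2e^{-c_2n}$. ∎

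### B.6 Proof of Theorem 4.6

Let $0<\lambda<1$ and $\omega_x=E_x^{-\lambda}$, where the $E_x$ are independent standard exponentials. The variable $\min_xE_x/z_x^{1/\lambda}$ is exponential with rate $\sum_xz_x^{1/\lambda}$. Hence

$$\mathbb E\max_xz_x\omega_x=\Gamma(1-\lambda)\|z\|_{1/\lambda}.\tag{12}$$

**Lemma B.2.** Let $\nu$ be a nonzero certificate, and put $\Psi(\omega)=\int\max_xz_x\omega_x\,\nu(dz)$. Suppose that a random vector $\tilde F\ge0$ satisfies $w_{\tilde F}\ge\omega$ and $\mathbb E\tilde F(y)=\mathbb E\Psi(\omega)$ for all $y$. Then $G_W(\lambda)=1/A_\nu(\lambda)$.

*Proof.* By (12), $\mathbb E\Psi(\omega)=\Gamma(1-\lambda)A_\nu(\lambda)$. Dividing $\tilde F$ by this number gives a score law. By (12) again, its payoff is at least $1/A_\nu(\lambda)$ against every $q$. Lemma B.1 gives the reverse inequality. ∎

**The certificate.** Let $\nu$ be the image of the measure $\frac{1-\theta^2}{2\theta}\cosh t\,dt$ on $[-\tau,\tau]$ under $t\mapsto(e^{\theta t},e^{-\theta t})$. Then $A_\nu=A$.

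For $u\in\mathbb R$, let $\bar u$ be the nearest point of $[-\tau,\tau]$. We claim that

$$\frac{1-\theta^2}{2\theta}\int_{-\tau}^\tau e^{\theta|u-t|}\cosh t\,dt=e^{\theta|u-\bar u|}\cosh\bar u\le\cosh u.\tag{13}$$

The function $e^{-\theta t}(\sinh t+\theta\cosh t)/(1-\theta^2)$ is an antiderivative of $e^{-\theta t}\cosh t$, and it vanishes at $-\tau$. For $|u|\le\tau$, the integral over $[-\tau,u]$ is therefore $(\theta\cosh u+\sinh u)/(1-\theta^2)$. By symmetry, the integral over $[u,\tau]$ is $(\theta\cosh u-\sinh u)/(1-\theta^2)$. Adding them proves the equality for $|u|\le\tau$.

For $|u|>\tau$, the equality follows from $|u-t|=|u-\bar u|+|\bar u-t|$. The inequality holds because $(\ln\cosh)'=\tanh\ge\theta$ on $[\tau,\infty)$.

Every positive $f$ has the form $s(e^{-u},e^u)$ with $s>0$, and then $w_f=s(e^{-\theta u},e^{\theta u})$. Thus (13) is exactly (7) with $r$ uniform. If $f$ has a zero coordinate, then $w_f=0$. So $\nu$ is a certificate.

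**The score law.** Write $\omega=s(e^{-\theta u},e^{\theta u})$, and take

$$\tilde F=s\,e^{\theta|u-\bar u|}(e^{-\bar u},e^{\bar u}).$$

Then $w_{\tilde F}\ge\omega$. By (13), the two coordinates of $\tilde F$ average to $\Psi(\omega)$, and by symmetry they have equal means. Lemma B.2 gives $G_W(\lambda)=1/A(\lambda)$ for $0<\lambda<1$.

**The endpoints.** At $u=0$, (13) gives $A(\lambda)\to1$ as $\lambda\to0$. At $u=\tau$, it gives

$$A(1)=2e^{-\theta\tau}\cosh\tau=\delta^{-\delta}(1-\delta)^{-(1-\delta)}=2^{H(\delta)}.$$

The weighted AM–GM inequality gives $w_f(x)\le2^{-H(\delta)}(f(0)+f(1))$. Testing against the uniform $q$ yields $G_W(\lambda)\le2^{1-H(\delta)-\lambda}$. For $\lambda\ge1$, it follows that

$$\lambda h+\log G_W(\lambda)\le h-H(\delta)=h-\log A(1).$$

This proves the formula for $C_W$.

**The threshold.** By (3), $A$ is an integral of log-convex functions of $\lambda$, so $\log A$ is convex. The maximum is thus attained at $\lambda=1$ if and only if $h\ge h^*$. By (8), $h^*$ is a weighted mean of $H(1/(1+e^{2\theta t}))$ with a positive density on $[-\tau,\tau]$. Hence $0<h^*<1$.

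**Low entropy.** We have

$$A(\lambda)-1=\frac{1-\theta^2}{\theta}\int_0^\tau e^{\theta t}\cosh t\,\big[(1+e^{-2\theta t/\lambda})^\lambda-1\big]dt.$$

Substitute $t=\lambda s$. The bracket is at most $\lambda e^{-2\theta s}$, so dominated convergence gives, as $\lambda\to0$,

$$\frac{A(\lambda)-1}{\lambda^2}\to\frac{1-\theta^2}{\theta}\int_0^\infty\ln(1+e^{-2\theta s})\,ds=\frac{\pi^2(1-\theta^2)}{24\theta^2}=:a_0.$$

Thus $\log A(\lambda)\sim a_0\lambda^2/\ln2$. By convexity, the maximizing $\lambda$ tends to zero with $h$. It follows that $C_W(h)\sim h^2\ln2/(4a_0)$, as claimed. Monotonicity then gives $C_W(h)>0$ for all $h>0$. ∎

### B.7 Proof of Theorem 4.7

Let $\alpha=1-\delta$, and write $*$ for the blank. For masking, $w_f(x)=f(x)^\alpha f(*)^\delta$.

Let $\nu$ be the law of $z_x=(vE'_x)^{-\alpha}/\Gamma(\delta)$, where the $E'_x$ are independent standard exponentials. Applying (12) with $\alpha$ in place of $\lambda$ gives, for any vector $\omega\ge0$,

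$$\Psi(\omega)=\Big(\frac1v\sum_x\omega_x^{1/\alpha}\Big)^\alpha.$$

By the AM–GM inequality, $\Psi(w_f)\le\frac\alpha v\sum_xf(x)+\delta f(*)$. So $\nu$ is a certificate.

For $\omega_x=E_x^{-\lambda}$, set

$$\tilde F(*)=\Psi(\omega),\qquad\tilde F(x)=\omega_x^{1/\alpha}\Psi(\omega)^{1-1/\alpha}.$$

Then $w_{\tilde F}=\omega$. The coordinates $\tilde F(x)$ average to $\Psi(\omega)$ and have equal means. Lemma B.2 gives, for $0<\lambda<1$,

$$G_W(\lambda)=\frac1{A_\nu(\lambda)}=\frac{\Gamma(1-\lambda)}{\mathbb E\Psi(\omega)}.$$

As $\lambda\uparrow1$, $A_\nu(\lambda)$ increases to $A_\nu(1)=v^\delta$. The supremum over $\lambda<1$ is therefore at least $h-\delta\log v$.

For $\lambda\ge1$, Hölder's inequality gives $\mathbb E\max_xw_F(x)\le v^\alpha$ for every score law. Testing against the uniform $q$ yields $G_W(\lambda)\le v^{\alpha-\lambda}$, so $\lambda h+\log G_W(\lambda)\le h-\delta\log v$. This proves the masking formula.

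For swaps, $w_f(x)=f(x)^\alpha\prod_yf(y)^{\delta/v}$. A score law for swaps extends to one for masking by setting $F(*)=\prod_yF(y)^{1/v}$, and the payoff is unchanged. Conversely, a score law for masking gives one for swaps by setting $F'(y)=\alpha F(y)+\delta F(*)$. This retains at least a fraction $\alpha^\alpha\delta^\delta=2^{-H(\delta)}$ of the payoff. Hence $2^{-H(\delta)}G_{\rm mask}\le G_{\rm swap}\le G_{\rm mask}$. ∎

### B.8 Proof of Theorem 4.8

Fix $s$, and treat each group of $s$ tokens as one token from $\mathcal V^s$. Leftover tokens are unmarked in the construction and deterministic in the converse.

By the chain rule, the conditional entropy of a group is the conditional mean of the sum of its token entropies. By the Azuma–Hoeffding inequality, for each $\epsilon>0$ the total entropies at the two scales differ by at most $\epsilon n$, except with exponentially small probability. Since $C_{W_s}$ is continuous at $sh$, we may pass between the two scales at an arbitrarily small cost in rate.

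**Converse.** A decoder for the edit channel is also a decoder for the memoryless channel $W_s$: it concatenates the received strings and ignores their boundaries. Theorem 4.5 therefore applies at every rate above $C_{W_s}(sh)/s$. This proves (b).

**Construction.** Suppose that $sR<C_{W_s}(sh)-\log(2s+1)$. Use the watermark for $W_s$ at rate $sR$ per group, with chunks of $\ell=\lceil\eta^{-1}\log(2n+1)\rceil$ groups.

A received chunk is specified by its starting position and the lengths of its $\ell$ pieces. There are at most $Z=(2n+1)(2s+1)^\ell$ such choices. The decoder replaces $e(\xi,Y^{(j)})$ by $Z^{-1}$ times the sum of $e(\xi,\cdot)$ over all choices that fit in the received text.

Lemma 4.3(b) still holds for every fixed received text. Each true score $S_j$ decreases by at most

$$\log Z\le\ell\big(\log(2s+1)+\eta\big).$$

Our assumption on $R$ absorbs this loss when $\eta$ is small. So (6) holds, with lengths and rates measured in groups, and the rest of Appendix B.4 applies unchanged. Its error bound is $e^{-\Omega(N)}$, with constants independent of $\ell$, and here $N=\Theta(n/\log n)$. Both $K$ and $2^b$ are polynomial in $n$.

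Letting $s$ grow proves (a). Comparing the rate attained for a fixed $s$ with (b) proves (c). ∎
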